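# Test sets for strong maximal monotonicity

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Let $E$ be a nonzero real Banach space and $S\colon E\rightrightarrows E^*$ be maximally monotone, with graph $\mathcal G(S)$. A point that is monotonically related to all of $\mathcal G(S)$ must lie in $\mathcal G(S)$. Simons discovered in [11] that, if $S$ is a subdifferential, then the point can be replaced by certain sets $K\subset E\times E^*$, in the following sense:

$$\begin{gathered}\text{if, for each }(s,s^*)\in\mathcal G(S),\text{ some }(y,y^*)\in K\text{ satisfies }\langle s-y,s^*-y^*\rangle\ge0,\\ \text{then }\mathcal G(S)\cap K\ne\emptyset.\end{gathered}\tag{0.1}$$

His sets were $C\times\{y^*\}$, with $C$ weakly compact and convex, and $\{y\}\times D$, with $D$ weak\* compact and convex. If (0.1) holds for both families then $S$ is called *strongly maximal*. Bauschke and Simons [1] established strong maximality for maximally monotone linear operators. Simons [13, Theorem 17] and Voisei and Zălinescu [15] established it for the *strongly representable* multifunctions of Marques Alves and Svaiter [7], and there are quantitative forms of this result in [14].

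In [13], one family is handled with a sum theorem and the other with a parallel sum theorem. This leads one to wonder whether the two can be merged and, more generally, to ask a question that seems not to have been considered: *for which $K$ does (0.1) hold whenever $S$ is strongly representable?* We call such a $K$ a *test set*. In this paper we characterize the test sets that are compact for the product of the weak and weak\* topologies, and "compact" will always have this meaning. We say that a set is *antimonotone* if its image under $(x,x^*)\mapsto(x,-x^*)$ is monotone. Both of Simons's families are antimonotone.

Section 1 contains notation and the results that we quote. In Section 2 we prove a separation theorem, Theorem 9, which shows that the reflection of any relatively compact representable monotone set is a test set. No convexity or product structure is needed. This theorem contains the two halves of [13, Theorem 17] and the two "fuzzy" inequalities of [14], and its proof uses neither sums nor parallel sums.

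In Section 3 we prove a converse. According to Theorem 11, *if $E$ is not reflexive then a nonempty compact set is a test set if, and only if, it is antimonotone and contains the segment joining any two of its points $(x,x^*)$ and $(y,y^*)$ for which $\langle x-y,x^*-y^*\rangle=0$.* Reflexive spaces can have other compact test sets. We show in Section 4 that these are exactly the compact sets that meet the same maximally monotone graphs as the reflection of some nonempty bounded representable set.

Section 5 is about compact convex sets. Theorem 16 gives two geometric criteria for such a set to be a test set. These lead to Theorem 17: *the compact convex test sets are exactly the antimonotone ones unless $E$ is isomorphic to a Hilbert space, in which case there are others.* We deduce that, if $\dim E\ge2$, a compact convex rectangle $C\times D$ is a test set only when $C-C$ annihilates $D-D$.

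In Section 6 we show that Theorem 9 is not a consequence of strong maximality. We adapt a recent construction of Yang [16] to obtain a strongly maximal multifunction on $c_0$ for which (0.1) fails with a two–point test set.

## 1. Test sets

We write $B:=E\times E^*$, with norm $\|(x,x^*)\|:=\sqrt{\|x\|^2+\|x^*\|^2}$ and projections $\pi_E$ and $\pi_{E^*}$. As in [12], let

$$\lfloor(x,x^*),(y,y^*)\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle\quad\text{and}\quad q(x,x^*):=\langle x,x^*\rangle.$$

Then $q(b)=\frac12\lfloor b,b\rfloor$ and $|\lfloor b,c\rfloor|\le\|b\|\|c\|$. A set $A\subset B$ is monotone if $q\ge0$ on $A-A$, and antimonotone if $q\le0$ on $A-A$. We identify $B^*$ with $E^*\times E^{**}$, and put $\tilde q(y^*,y^{**}):=\langle y^*,y^{**}\rangle$ and $\iota(x,x^*):=(x^*,\widehat x)$. Thus $\langle b,\iota c\rangle=\lfloor b,c\rfloor$. The indicator function of $A$ is denoted by $\mathbb I_A$.

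Let $\mathcal T$ be the topology $w(E,E^*)\times w(E^*,E)$. Its continuous linear functionals are the maps $\lfloor b,\cdot\rfloor$. Compactness refers to $\mathcal T$, while interiors, boundaries and distances refer to the norm. A relatively compact set is bounded and, by the theorems of Krein and Alaoglu, its $\mathcal T$–closed convex hull is compact.

The following identity is verified by expanding both sides.

**Lemma 1.** *Let $b,c_0,c_1\in B$, $t\in[0,1]$ and $c_t:=(1-t)c_0+tc_1$. Then*

$$(1-t)q(b-c_0)+tq(b-c_1)=q(b-c_t)+t(1-t)q(c_0-c_1).\tag{1.1}$$

A proper convex lower semicontinuous function $f$ on $B$ is *strongly representative* if $f\ge q$ on $B$ and $f^*\ge\tilde q$ on $B^*$. The set $\{f=q\}$ is then said to be *strongly representable*. This class of sets is invariant under translation. It contains the graph of the subdifferential of any proper convex lower semicontinuous $j$ on $E$, as one sees by taking $f(x,x^*):=j(x)+j^*(x^*)$. In particular, it contains the graph of the duality map $J$, which is

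$$U:=\{u\in B\colon\ q(u)=\tfrac12\|u\|^2\}.$$

If $M$ is maximally monotone, Fitzpatrick [6] proved that the convex $\mathcal T$–lower semicontinuous function

$$\psi_M(b):=\sup\nolimits_{m\in M}\big[\lfloor b,m\rfloor-q(m)\big]$$

satisfies $\psi_M\ge q$ and $\{\psi_M=q\}=M$. Since $\psi_M^*\circ\iota\ge\psi_M$, every maximally monotone set is strongly representable when $E$ is reflexive.

We will use three further results. The first is due to Marques Alves and Svaiter [7]; see also [13, Theorems 13 and 18].

**Theorem 2.** *Let $f$ be strongly representative and $M:=\{f=q\}$. Then $M$ is maximally monotone and, for all $b\in B$, $\operatorname{dist}(b,M)^2\le2\big(f(b)-q(b)\big)$.*

The second is Rockafellar's form of Fenchel duality [9].

**Theorem 3.** *Let $f_1$ and $f_2$ be proper convex functions on a Banach space, with $f_2$ finite and continuous. Then $(f_1+f_2)^*(x^*)=\min_{z^*}\big[f_1^*(x^*-z^*)+f_2^*(z^*)\big]$ for all $x^*$.*

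The third combines Rockafellar's sum theorem with the fact that, in a reflexive space, a coercive maximally monotone multifunction has a zero [10]. Its last assertion is the case $T=J$, after a reflection and a translation.

**Theorem 4.** *Let $E$ be reflexive and $T\colon E\rightrightarrows E^*$ be maximally monotone with domain $E$. Suppose that, for all $s\in E$, $\inf\langle x-s,Tx\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. Then $\mathcal G(-T)$ meets every maximally monotone set. In particular, every translate of $U$ meets every maximally antimonotone set.*

**Definition 5.** For a nonempty set $K\subset B$, let

$$\begin{aligned}Q(K)&:=\{n\in B\colon\ q(n-k)<0\text{ for all }k\in K\},\\ L(K)&:=\{l\in K\colon\ q(l-k)\le0\text{ for all }k\in K\}.\end{aligned}$$

We say that a monotone set $M$ *passes* $K$ if $M$ meets $K\cup Q(K)$. This is a restatement of (0.1). We say that $K$ is a *test set* if every strongly representable set passes $K$.

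Being a test set is unaffected by translating $K$ or by renorming $E$. We also note that a monotone set cannot meet both $K$ and $Q(K)$.

## 2. A separation theorem

The main result of this section is Theorem 9. It concerns the reflections of the representable monotone sets studied by Martínez-Legaz and Svaiter in [8], with lower semicontinuity taken relative to $\mathcal T$.

**Definition 6.** A set $K\subset B$ is *antirepresentable* if there is a convex $\mathcal T$–lower semicontinuous function $g\colon B\to\,]-\infty,\infty]$ such that $g\ge-q$ and $\{g=-q\}=K$. We say that $K$ has the *segment property* if $[k_0,k_1]\subset K$ whenever $k_0,k_1\in K$ and $q(k_0-k_1)=0$.

**Lemma 7.** *Every antirepresentable set is antimonotone and has the segment property. The converse holds for nonempty compact sets.*

**Proof.** Let $g$ be as in Definition 6, $k_0,k_1\in K$, $0<t<1$ and $k_t:=(1-t)k_0+tk_1$. From convexity and (1.1) with $b=0$,

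$$0\le g(k_t)+q(k_t)\le-t(1-t)q(k_0-k_1).$$

This gives the first assertion.

Now let $K$ be nonempty, compact and antimonotone, with the segment property. For $k,k'\in K$ we have $q(k')\le\lfloor k',k\rfloor-q(k)$, with equality when $k'=k$. Hence $q$ is $\mathcal T$–upper semicontinuous on $K$. Let $P$ be the weak\* compact convex set of Radon probability measures on $K$, and put

$$g(c):=\min\Big\{-\textstyle\int q\,d\mu\colon\ \mu\in P\text{ has barycenter }c\Big\},$$

with $\min\emptyset=\infty$. The barycenter map is affine and continuous, and $\mu\mapsto-\int q\,d\mu$ is affine and lower semicontinuous. So the minimum is attained, and $g$ is convex with compact sublevel sets. Point masses show that $g\le-q$ on $K$.

Let $g(c)<\infty$, and let $\mu$ attain the minimum. For $k\in K$, put

$$\alpha(k):=\textstyle\int q(k-k')\,d\mu(k')=q(k)-\lfloor k,c\rfloor-g(c).$$

Then $\alpha\le0$ and $\int\alpha\,d\mu=-2\big(g(c)+q(c)\big)$. Consequently $g\ge-q$.

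Suppose that $g(c)=-q(c)$, and let $Y$ be the support of $\mu$. A nonpositive upper semicontinuous function with integral zero vanishes on $Y$. Applying this first to $\alpha$, and then to $q(k-\cdot)$ for $k\in Y$, we find that $q=0$ on $Y-Y$. By polarization, $q=0$ on the linear span of $Y-Y$. The segment property and induction now show that $K$ contains the convex hull of $Y$. Since $K$ is $\mathcal T$–closed, $c\in K$. $\square$

The function $h$ in the next lemma is, up to a reflection, the kernel average that Bauschke and Wang [2] used to extend monotone operators in reflexive spaces. Here compactness takes the place of reflexivity.

**Lemma 8.** *Let $K$ be nonempty, relatively compact and antirepresentable, with $\mathcal T$–closed convex hull $W$. Define*

$$\begin{aligned}\phi(b)&:=\sup\nolimits_{k\in K}\big[q(k)-\lfloor b,k\rfloor\big],\qquad g(c):=\phi^*(-\iota c),\\ h(d)&:=\inf\big\{\tfrac12\phi(b)+\tfrac12g(c)+\tfrac18\|b-c\|^2\colon\ b+c=2d\big\}.\end{aligned}$$

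(a) *$\phi$ is convex and Lipschitz, $\operatorname{dom}\phi^*\subset-\iota W$ and $\operatorname{dom}g\subset W$.*

(b) *$g$ is convex and $\mathcal T$–lower semicontinuous, $g\ge\phi$, $g\ge-q$ and $\{g=-q\}=K$.*

(c) *$h$ is convex, finite and continuous, and $h^*\ge-\tilde q$ on $B^*$.*

**Proof.** (a) Since $K$ is bounded, $\phi$ is Lipschitz and $\phi(b)\le\sup_Kq+\sup\langle b,-\iota W\rangle$. The set $-\iota W$ is convex and $w(B^*,B)$–compact, so the separation theorem gives $\phi^*=\infty$ outside it.

(b) By the Fenchel–Moreau theorem in $(B,\mathcal T)$, $g$ is the largest convex $\mathcal T$–lower semicontinuous minorant of $-q+\mathbb I_K$. The function in Definition 6 is one such minorant. Since $K$ is antimonotone, $\phi$ is another. This gives (b).

(c) If $d=\frac12(b+c)$ and $v=\frac12(b-c)$ then

$$\tfrac12\phi(b)+\tfrac12g(c)+\tfrac18\|b-c\|^2+q(d)=\tfrac12\big[\phi(b)+g(c)+\lfloor b,c\rfloor\big]+\big[\tfrac12\|v\|^2+q(v)\big],\tag{8.1}$$

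and both brackets are nonnegative. So $h\ge-q$. Fixing $c\in K$, we see that the convex function $h$ is bounded above on bounded sets. It is therefore continuous.

Let $d^*\in\operatorname{dom}h^*$. Theorem 3, applied in $B\times B$ to $\phi(b)+g(c)$ and $\frac14\|b-c\|^2$, provides $z^*\in B^*$ such that

$$2h^*(d^*)=\phi^*(d^*-z^*)+g^*(d^*+z^*)+\|z^*\|^2.$$

From (a), $d^*-z^*=-\iota c$ for some $c\in W$. Then $\phi^*(d^*-z^*)=g(c)$, and the Fenchel–Young inequality gives

$$2h^*(d^*)\ge\langle c,2z^*-\iota c\rangle-2\tilde q(z^*)=-2\tilde q(z^*-\iota c)=-2\tilde q(d^*).\qquad\square$$

When $K$ is $\{y\}\times D$ or $C\times\{y^*\}$, part (a) of the next theorem is the inequality of [14, Theorems 6.1 and 6.2], and part (b) gives [13, Theorem 17].

**Theorem 9.** *Let $K$ be nonempty, relatively compact and antirepresentable, with $\mathcal T$–closed convex hull $W$. Let $M$ be strongly representable, and put $G(b):=\sup_{k\in K}q(b-k)$.*

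(a) $\inf_{m\in M}\big[G(m)+\frac12\operatorname{dist}(m,W)^2\big]\le0$.

(b) *If $M\cap K=\emptyset$ then there exists $m\in M$ such that $G(m)<0$. In particular, $K$ is a test set.*

**Proof.** We use the notation of Lemma 8. The function $G=\phi+q$ is uniformly continuous on bounded sets. Let $f$ be strongly representative, with $M=\{f=q\}$. From Theorem 3 and Lemma 8(c),

$$\inf\nolimits_B(f+h)=-\min\nolimits_{d^*\in B^*}\big[f^*(-d^*)+h^*(d^*)\big]\le0.$$

Since $f\ge q$, (8.1) provides $b_n\in B$ and $c_n\in W$ such that, with $d_n:=\frac12(b_n+c_n)$ and $v_n:=\frac12(b_n-c_n)$, the three nonnegative quantities

$$f(d_n)-q(d_n),\qquad\alpha_n:=\phi(b_n)+g(c_n)+\lfloor b_n,c_n\rfloor,\qquad\beta_n:=\tfrac12\|v_n\|^2+q(v_n)$$

all tend to $0$. In particular,

$$f(c_n+v_n)+\tfrac12\phi(c_n+2v_n)+\tfrac12g(c_n)+\tfrac12\|v_n\|^2\to0.$$

Now $f$ and $\phi$ have continuous affine minorants, $W$ is bounded and $g\ge-q$. Hence $(v_n)$ is bounded. By Theorem 2, there exist $m_n\in M$ such that $\|m_n-d_n\|\to0$.

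From the convexity of $\phi$, the inequality $\phi\le g$ and (8.1),

$$G(d_n)+\tfrac12\|v_n\|^2\le\tfrac12\phi(b_n)+\tfrac12g(c_n)+q(d_n)+\tfrac12\|v_n\|^2=\tfrac12\alpha_n+\beta_n.$$

Therefore

$$\limsup\nolimits_n\big[G(m_n)+\tfrac12\|v_n\|^2\big]\le0.\tag{9.1}$$

Since $\operatorname{dist}(m_n,W)\le\|m_n-d_n\|+\|v_n\|$, this proves (a).

For (b), suppose that $G\ge0$ on $M$. We shall find a point of $M\cap K$. From (9.1), $v_n\to0$. Thus $\|b_n-m_n\|\to0$, and so $\liminf_nG(b_n)\ge0$. On the other hand,

$$\alpha_n=G(b_n)+\big[g(c_n)+q(c_n)\big]-q(2v_n).$$

It follows that $g(c_n)+q(c_n)\to0$. Since $\|m_n-c_n\|\to0$ and $\psi_M(m_n)=q(m_n)$, we obtain $\psi_M(m_n)+g(c_n)\to0$.

Along a subnet, $c_n$ and $m_n$ have a common $\mathcal T$–limit $c\in W$. By lower semicontinuity, $\psi_M(c)+g(c)\le0$. But $\psi_M\ge q$ and $g\ge-q$, so equality holds in both of these at $c$. Thus $c\in M\cap K$. $\square$

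## 3. Test sets in nonreflexive spaces

We now show that a test set which is not antimonotone must be large in both variables. The first subdifferential in the proof is of the kind described in [13, Example 7].

**Lemma 10.** *Let $K$ be a bounded test set that is not antimonotone. Then $\pi_EK$ and $\pi_{E^*}K$ have nonempty interiors.*

**Proof.** After a translation, we may suppose that $\pm e\in K$ and $\rho:=q(e)>0$. For all $m\in B$,

$$\max\{q(m-e),q(m+e)\}\ge q(m)+\rho.$$

So a strongly representable set on which $q\ge-\rho$ misses $Q(K)$, and hence meets $K$. Fix $R>\sup_{k\in K}\|k\|$.

Let $y\in E$ and $\|y\|\le\rho/R$. If $s^*\in\partial\big(R\|\cdot-y\|\big)(s)$ then $\langle s,s^*\rangle=R\|s-y\|+\langle y,s^*\rangle\ge-\rho$. So some such pair $(s,s^*)$ lies in $K$. Then $\|s^*\|<R$, which forces $s=y$. Thus $y\in\pi_EK$.

Next, let $y^*\in E^*$ and $\|y^*\|\le\rho/R$. If $s^*-y^*$ is normal at $s$ to the closed ball with center $0$ and radius $R$, then $\langle s,s^*\rangle\ge\langle s,y^*\rangle\ge-\rho$. Again some such pair lies in $K$. Then $\|s\|<R$, which forces $s^*=y^*$. Thus $y^*\in\pi_{E^*}K$. $\square$

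**Theorem 11.** *Let $K\subset B$ be nonempty and compact. Suppose that $E$ is not reflexive or, more generally, that $\pi_EK$ or $\pi_{E^*}K$ has empty interior. Then the following are equivalent.*

(a) *$K$ is a test set.*

(b) *$K$ is antimonotone and has the segment property.*

(c) *$K$ is antirepresentable.*

**Proof.** If $E$ is not reflexive then the weakly compact set $\pi_EK$ has empty interior. Lemma 7 and Theorem 9 give (b)$\Rightarrow$(c)$\Rightarrow$(a).

Suppose that (a) holds. By Lemma 10, $K$ is antimonotone. Let $k_0,k_1\in K$, $q(k_0-k_1)=0$, $0<t<1$ and $c:=(1-t)k_0+tk_1$. From (1.1), for all $b\in B$,

$$q(b-c)=(1-t)q(b-k_0)+tq(b-k_1).$$

Hence $q(\cdot-c)$ is negative on $Q(K)$ and nonpositive on $K$. The first fact shows that $c+U$ misses $Q(K)$, so there exists $u\in U$ with $c+u\in K$. The second gives $\frac12\|u\|^2=q(u)\le0$. Thus $c\in K$. $\square$

The next result follows at once. Its last part shows that convexity cannot be omitted from the definition of strong maximality.

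**Corollary 12.** *A nonempty finite set is a test set exactly when $q(k-k')<0$ for all distinct points $k,k'$ of it. If $E$ is infinite–dimensional then the equivalences of Theorem 11 hold for every nonempty norm–compact set. A nonempty compact set of the form $C\times\{y^*\}$ or $\{y\}\times D$ is a test set exactly when it is convex.*

## 4. Test sets in reflexive spaces

In a reflexive space, one can enlarge certain antirepresentable sets without changing which maximally monotone sets they meet. The next theorem shows that no other compact test sets occur.

**Theorem 13.** *Let $E$ be reflexive and $K\subset B$ be nonempty and compact. Then $K$ is a test set if, and only if, there is a nonempty bounded antirepresentable set $K_0$ such that $K$ and $K_0$ meet the same maximally monotone sets.*

**Proof.** Bounded sets are now relatively compact, so Theorem 9 applies to any such $K_0$.

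Suppose first that $K_0$ exists, and let $M$ be maximally monotone with $M\cap K=\emptyset$. Theorem 9 gives $n\in M\cap Q(K_0)$. If $q(n-k)\ge0$ for some $k\in K$, then a maximally monotone extension of $\{n,k\}$ would meet $K$, and hence $K_0$. This is impossible, since it contains $n$. So $n\in Q(K)$, and $K$ is a test set.

Suppose, conversely, that $K$ is a test set. By Troyanski's renorming theorem (see [5, Chapter VII]), we may assume that $E$ and $E^*$, and hence $B$, are locally uniformly convex. Write $L:=L(K)$, $Q:=Q(K)$ and

$$\Omega:=\{b\in B\colon\ (b+U)\cap K\ne\emptyset\}.$$

Then $K\subset\Omega$ and $Q\cap\Omega=\emptyset$. If $b\notin\Omega$ then $b+U$ meets $Q$. Further, $Q$ contains every $b$ of sufficiently large norm with $q(b)=-\frac12\|b\|^2$. So the boundary $\partial\Omega$ is nonempty.

*Step 1. If $b\in\partial\Omega$ then $b+U$ meets $L$.*

Choose $b_i\in\Omega$ and $b_i'\notin\Omega$, both converging to $b$. Choose $u_i,u_i'\in U$ such that $k_i:=b_i+u_i\in K$ and $n_i:=b_i'+u_i'\in Q$. Clearly $(u_i)$ is bounded. So is $(u_i')$, because $q(n_i-k_1)<0$ and $q(u_i')=\frac12\|u_i'\|^2$. Passing to a subsequence, we may suppose that $u_i\to u$ and $u_i'\to u'$ weakly, and that $\|u_i\|\to\alpha$ and $\|u_i'\|\to\alpha'$.

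Letting first $i$ and then $j$ tend to infinity in $q(k_i-n_j)<0$, we obtain

$$\tfrac12\alpha^2+\tfrac12\alpha'^2\le\lfloor u,u'\rfloor\le\|u\|\|u'\|\le\alpha\alpha'.$$

Hence $\|u\|=\|u'\|=\alpha=\alpha'$. By local uniform convexity, both sequences converge in norm, and so $u\in U$. Then $2\alpha^2=\lfloor u,u+u'\rfloor\le\alpha\|u+u'\|$, and strict convexity gives $u=u'$. Thus $b+u$ is the norm limit of both $(k_i)$ and $(n_i)$, and so it lies in $L$.

In particular, $L\ne\emptyset$. Put $\eta(b):=\sup_{l\in L}q(b-l)$. Clearly $\eta\le0$ on $K$.

*Step 2. If $n\in Q$ then $\eta(n)<0$.*

Otherwise, there exist $l_i\in L$ such that $q(n-l_i)\to0$ and $l_i\to k\in K$ weakly. Since $q(l_i-k)\le0$, we have $\limsup_iq(l_i)\le q(k)$. Hence $q(n-k)\ge0$, which is impossible.

*Step 3. If $\eta(p)\le0$, $\eta(n)<0$, and exactly one of $p$ and $n$ lies in $\Omega$, then $q(p-n)\le\eta(n)$.*

Choose $t\in[0,1]$ such that $(1-t)p+tn\in\partial\Omega$. Step 1 gives $u\in U$ with $l:=(1-t)p+tn+u\in L$. From (1.1),

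$$\tfrac12\|u\|^2+t(1-t)q(p-n)=(1-t)q(l-p)+tq(l-n)\le t\eta(n).$$

If $t=0$ then $u=0$, so $p\in L$ and the assertion is clear. If $t>0$ then $(1-t)q(p-n)\le\eta(n)<0$, which again gives the assertion.

*Step 4. Construction of $K_0$.*

Extend the antimonotone set $L$ to a maximally antimonotone set $N$, and put $K_0:=N\cap\Omega$. Then $L\subset K_0$, and $\eta\le0$ on $N$. Fix $l\in L$. Any point of $K_0$ has the form $k-u$, with $k\in K$, $u\in U$ and $q(k-l-u)\le0$. This bounds $u$, and so $K_0$ is bounded. From Steps 2 and 3,

$$p\in K_0\text{ and }n\in Q\quad\Longrightarrow\quad q(p-n)\le\eta(n)<0.\tag{13.1}$$

Define $g$ by

$$g(b)+q(b):=\max\Big\{\sup\nolimits_{p\in N}q(b-p),\ \sup\nolimits_{n\in Q}\big[q(b-n)-\eta(n)\big]\Big\}.$$

Then $g$ is a supremum of $\mathcal T$–continuous affine functions. By the maximality of $N$, the first supremum is nonnegative and vanishes exactly on $N$. So $g\ge-q$ and, from (13.1), $g=-q$ on $K_0$. Conversely, if $g(b)=-q(b)$ then $b\in N$ and $q(b-n)<0$ for all $n\in Q$. Thus $b+U$ misses $Q$, from which $b\in\Omega$. This shows that $K_0$ is antirepresentable.

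*Step 5. $K$ and $K_0$ meet the same maximally monotone sets $M$.*

If $M$ misses $K$ then $M$ meets $Q$, and (13.1) shows that $M$ misses $K_0$.

If $M$ misses $K_0$ then Theorem 9 gives $n\in M$ with $\sup_{p\in K_0}q(n-p)<0$. In particular, $\eta(n)<0$. Theorem 4 gives $p\in N\cap(n+U)$. Since $q(p-n)\ge0$, we have $p\notin K_0$, and so $p\notin\Omega$. Step 3 now forces $n\notin\Omega$. Applying Step 3 once more, with $p$ replaced by any point of $K$, we obtain $n\in Q$. So $M$ misses $K$. $\square$

**Example 14.** Let $E=\ell_r$, where $1<r<\infty$, and let $(Tx)_i:=|x_i|^{r-1}\operatorname{sgn}x_i$. The map $T$ is strictly monotone, and weakly continuous on bounded sets. So $K_0:=\{(x,-Tx)\colon\|x\|\le1\}$ is compact and, by Lemma 7, antirepresentable.

Choose $e\in B$ with $q(e)>0$ and $\|e\|\le\frac14$. By Theorem 4, a maximally monotone set containing $e$ also contains a point $(x,-Tx)$. Then

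$$0\le q\big((x,-Tx)-e\big)\le-\|x\|^r+\tfrac14\big(\|x\|+\|x\|^{r-1}\big)+\tfrac1{32},$$

and so $\|x\|<1$. By Theorem 13, $K_0\cup\{e\}$ is a compact test set. It is not antimonotone, since it contains $0$ and $e$.

We do not know whether every reflexive space has a compact test set that is not antimonotone. For convex sets, the next section settles this question.

## 5. Convex test sets

Throughout this section, $K$ is nonempty, compact and convex, $L:=L(K)$ and $R:=\sup_{k\in K}\|k\|$. Since bounded nets converging in norm$\,\times\,$weak\* preserve $q$ in the limit, we have the following *closure property*: if a net in $L$ converges to $k$ in $\mathcal T$, and its first components converge in norm, then $k\in L$.

The next lemma contains most of the work for Theorems 16 and 17.

**Lemma 15.** *Suppose that the boundary of $\pi_EK$ is contained in $\pi_EL$, that $\pm e\in K$ and that $\rho:=q(e)>0$. Let $Z:=\{tl\colon\ t\ge0,\ l\in L\}$.*

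(a) *If $l\in L$, $k\in K$ and $0\le s\le1$ then $q(l-sk)\le-(1-s)^2\rho$.*

(b) *$E$ is reflexive, $Z$ is maximally antimonotone, $\pi_EZ=E$, and $Z$ meets every maximally monotone set.*

(c) *There exists $\delta>0$ such that $q(z-z')\le-\delta\|z-z'\|^2$ for all $z,z'\in Z$.*

**Proof.** (a) Both of the points $sk\pm(1-s)e$ lie in $K$. Average the two inequalities $q\big(l-sk\mp(1-s)e\big)\le0$.

(b) Let $C:=\pi_EK$. From (a), $q\le-\rho$ on $L$, and so $0\notin\pi_EL$. Since $0\in C$, it follows that $0$ is an interior point of the weakly compact set $C$. Hence $E$ is reflexive.

If $l\in L$ and $\pi_El$ were interior to $C$, there would exist $k\in K$ and $0<s<1$ with $\pi_El=\pi_E(sk)$. Then $q(l-sk)=0$, contradicting (a). So, writing $\gamma$ for the gauge of $C$, we have $\pi_EL=\{\gamma=1\}$.

Define $T$ by $\mathcal G(-T):=Z$. By (a) and homogeneity, $T$ is monotone. We have $T0=\{0\}$ and, for $x\ne0$,

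$$Tx=\big\{-\gamma(x)y^*\colon\ \big(x/\gamma(x),y^*\big)\in L\big\}.$$

This set is nonempty. It is convex, because $q\big((y,y^*)-k\big)$ is affine in $y^*$. If $x^*\in Tx$ then

$$\|x^*\|\le R\gamma(x)\quad\text{and}\quad\langle x,x^*\rangle\ge\rho\gamma(x)^2.\tag{15.1}$$

By the closure property and (15.1), $Tx$ is weakly compact and, if $x_i\to x$ in norm and $x_i^*\in Tx_i$, then $(x_i^*)$ has a weak cluster point in $Tx$.

Maximality follows by a standard argument. If $x^*\notin Tx$, choose $z\in E$ with $\langle z,x^*\rangle>\max\langle z,Tx\rangle$. Then $\langle z,x^*\rangle>\langle z,y^*\rangle$ for some $t>0$ and $y^*\in T(x+tz)$, so $(x,x^*)$ is not monotonically related to $\mathcal G(T)$.

Finally, $\gamma$ lies between two positive multiples of the norm. So (15.1) allows us to apply Theorem 4, which completes the proof of (b).

(c) Put $\kappa:=R/\rho+1/\sqrt{2\rho}$. We first prove that, for $w\in B$ and $\varepsilon\ge0$,

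$$q(w)\le0\ \text{ and }\ \lfloor w,\cdot\rfloor\ge-\varepsilon\text{ on }K\quad\Longrightarrow\quad\|w\|\le\kappa\varepsilon.\tag{15.2}$$

Theorem 4 gives $t\ge0$, $l\in L$ and $u\in U$ such that $tl=w+u$. Then

$$\tfrac12\|u\|^2=q(tl-w)\le-\rho t^2+\varepsilon t.$$

Hence $t\le\varepsilon/\rho$ and $\|u\|\le\varepsilon/\sqrt{2\rho}$, which gives (15.2).

By homogeneity and symmetry, it suffices to prove (c) when $z=l$ and $z'=sl'$, where $l,l'\in L$ and $0\le s\le1$. Put $w:=l-z'$ and $\tau:=\sqrt{-q(w)}$, so that $\tau<2R$. Let $k\in K$ and $0<\lambda\le1$. Since $(1-\lambda)z'+\lambda k\in K$, we have $q\big(w-\lambda(k-z')\big)\le0$. Since $(1-\lambda)l\in Z$, we have $q(w-\lambda l)\le0$. Expanding these two inequalities,

$$\lfloor w,k-z'\rfloor\ge-\tau^2/\lambda-2R^2\lambda\quad\text{and}\quad\lfloor w,l\rfloor\ge-\tau^2/\lambda-2R^2\lambda.$$

Also $\lfloor w,z'\rfloor=\lfloor w,l\rfloor+2\tau^2$. Consequently,

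$$\lfloor w,k\rfloor\ge-2\tau^2/\lambda-4R^2\lambda.$$

Taking $\lambda=\tau/(2R)$, or letting $\lambda\to0$ if $\tau=0$, we obtain $\lfloor w,k\rfloor\ge-6R\tau$. From (15.2), $\|w\|\le6R\kappa\tau$. So (c) holds with $\delta:=(6R\kappa)^{-2}$. $\square$

**Theorem 16.** *For a nonempty compact convex set $K\subset B$, the following are equivalent.*

(a) *$K$ is a test set.*

(b) *Whenever $v\in B$ and $q(v)<0$, every minimizer of $\lfloor v,\cdot\rfloor$ over $K$ lies in $L(K)$.*

(c) *The boundary of $\pi_EK$ is contained in $\pi_EL(K)$.*

**Proof.** (a)$\Rightarrow$(b). Let $k_0$ minimize $\lfloor v,\cdot\rfloor$ over $K$. We may suppose that $v=(z,-z^*)$ with $\langle z,z^*\rangle=1$. Let

$$j(s):=\tfrac12\langle s,z^*\rangle^2+\tfrac12\big\|s-\langle s,z^*\rangle z\big\|^2\quad\text{and}\quad U':=\mathcal G(\partial j).$$

Since $j$ is half the square of an equivalent norm, $q$ dominates a positive multiple of $\|\cdot\|^2$ on $U'$. Since $j(s+tz)=j(s)+t\langle s,z^*\rangle+\frac12t^2$, we have $\lfloor v,\cdot\rfloor=0$ on $U'$.

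For $\varepsilon>0$, the functional $\lfloor v,\cdot\rfloor$ takes the constant value $\lfloor v,k_0\rfloor-2\varepsilon$ on the strongly representable set $k_0+\varepsilon v+U'$. So this set misses $K$, and there exists $u_\varepsilon\in U'$ such that

$$q(k_0+\varepsilon v+u_\varepsilon-k)<0\quad\text{for all }k\in K.$$

Taking $k=k_0$ gives $q(u_\varepsilon)<\varepsilon^2$. Hence $u_\varepsilon\to0$ as $\varepsilon\to0$, and in the limit we obtain $k_0\in L$.

(b)$\Rightarrow$(c). Let $(x,x^*)\in K$, with $x$ on the boundary of $C:=\pi_EK$. Let $w\in E\setminus C$, $z:=w-x$ and $\theta:=\operatorname{dist}(w,C)$, so that $0<\theta\le\|z\|$. Choose $\varepsilon>0$ such that $2\varepsilon R\|z\|<\theta$.

The convex function $(s,s^*)\mapsto\|w-s\|+\varepsilon\langle z,s^*\rangle$ attains its minimum over $K$ at a point $(y,y^*)$. The subdifferential sum rule provides $z^*\in E^*$ with $\|z^*\|\le1$ and $\langle w-y,z^*\rangle=\|w-y\|$, such that $(y,y^*)$ minimizes $\lfloor v,\cdot\rfloor$ over $K$, where $v:=(\varepsilon z,-z^*)$. Comparing with $(x,x^*)$,

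$$\theta\le\|w-y\|\le\langle z,z^*\rangle+\varepsilon\langle z,x^*-y^*\rangle<\langle z,z^*\rangle+\theta.$$

Thus $q(v)<0$, and so $(y,y^*)\in L$. Also $\|w-y\|<2\|z\|$, and so $\|y-x\|<3\|z\|$. Letting $w\to x$, compactness and the closure property give $x\in\pi_EL$.

(c)$\Rightarrow$(a). If $K$ is antimonotone, use Lemma 7 and Theorem 9. Otherwise, after a translation, Lemma 15 applies. Any maximally monotone set $M$ then contains a point $tl$ with $t\ge0$ and $l\in L$. If $t\le1$ then $tl\in K$. If $t>1$ then, from Lemma 15(a),

$$q(tl-k)=t^2q(l-k/t)\le-(t-1)^2\rho<0\quad\text{for all }k\in K.$$

In either case, $M$ passes $K$. $\square$

The proof of the next theorem uses the well known technique of linearizing a Lipschitz map by means of an invariant mean; see [3, Chapter 7].

**Theorem 17.** *Every nonempty compact convex antimonotone subset of $E\times E^*$ is a test set. There is a compact convex test set that is not antimonotone if, and only if, $E$ is isomorphic to a Hilbert space.*

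**Proof.** The first assertion follows from Lemma 7 and Theorem 9.

Let $K$ be a compact convex test set that is not antimonotone. By Theorem 16, Lemma 15 applies to a translate of $K$. Parts (b) and (c) of that lemma show that $Z=\mathcal G(-T)$ for a single–valued map $T\colon E\to E^*$ such that

$$\langle x-y,Tx-Ty\rangle\ge\delta\big(\|x-y\|^2+\|Tx-Ty\|^2\big)\quad\text{for all }x,y\in E.$$

In particular, $T$ is Lipschitz with constant $1/\delta$. Let $\mathfrak m$ be an invariant mean on the abelian group $E$, and define

$$a(y,z):=\mathfrak m\big(x\mapsto\langle y,T(x+z)-Tx\rangle\big).$$

Then $a$ is linear in $y$ and, by invariance, additive in $z$. Since $|a(y,z)|\le\|y\|\|z\|/\delta$, it is a bounded bilinear form. Moreover, $a(z,z)\ge\delta\|z\|^2$. So the symmetric part of $a$ is an inner product that induces an equivalent norm on $E$.

Conversely, let $E$ be a Hilbert space, identified with its dual, and let

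$$K:=\big\{(y,y^*)\colon\ \|y+y^*\|+\|y-y^*\|\le2\big\}.$$

Then $K$ is compact and convex, and $\pi_EK$ is the closed unit ball. Let $\|x\|=1$. Since $\pm(x,x)\in K$, the set $K$ is not antimonotone. Further, $(x,-x)\in K$ and, for all $(y,y^*)\in K$,

$$4q\big((x,-x)-(y,y^*)\big)=\|y+y^*\|^2-\|2x-(y-y^*)\|^2\le0.$$

So condition (c) of Theorem 16 holds, and $K$ is a test set. $\square$

Example 14 with $r\ne2$ shows that convexity is essential in Theorem 17. We can now decide when the two halves of strong maximality can be merged.

**Corollary 18.** *Let $C\subset E$ be nonempty, weakly compact and convex, and $D\subset E^*$ be nonempty, weak\* compact and convex. Then $C\times D$ is a test set if, and only if, either $\dim E=1$ or $\langle C-C,D-D\rangle=\{0\}$.*

**Proof.** Since $D-D$ is symmetric, $C\times D$ is antimonotone exactly when $\langle C-C,D-D\rangle=\{0\}$, and it is then a test set. If $E=\mathbb R$, the points $(\min C,\max D)$ and $(\max C,\min D)$ lie in $L(C\times D)$, and Theorem 16 applies.

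Suppose that $\dim E\ge2$, and that $C\times D$ is a test set that is not antimonotone. By Lemma 15(c), distinct points of $L(C\times D)$ have distinct first components. Let $z_1,z_2\in E$ be linearly independent, and choose $z^*\in E^*$ with $\langle z_1,z^*\rangle=\langle z_2,z^*\rangle=1$. Let $y$ maximize $z^*$ over $C$, and let $y_i^*$ minimize $\langle z_i,\cdot\rangle$ over $D$. Theorem 16(b), with $v=(z_i,-z^*)$, gives $(y,y_i^*)\in L(C\times D)$. Hence $y_1^*=y_2^*$.

The same argument with $-z_1$ in place of $z_1$ shows that $y_2^*$ also maximizes $\langle z_1,\cdot\rangle$ over $D$. So $\langle z_1,\cdot\rangle$ is constant on $D$. Since $z_1$ can be any nonzero vector, $D$ is a singleton. Then $C\times D$ is antimonotone, which is a contradiction. $\square$

## 6. A strongly maximal multifunction that fails a test

The set $M$ below is a variant of the graph that Yang [16] used to disprove Rockafellar's sum conjecture, and that Boţ [4] simplified. The triangular blocks, and the curve with a missing middle segment, come from [16]. What we add is that $M$ is strongly maximal and yet fails a test.

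**Theorem 19.** *Let $E=c_0$. There exist a strongly maximal monotone set $M\subset B$ and a point $a\in B$ such that $\{a,-a\}$ and $[-a,a]$ are test sets, and $M$ passes neither of them.*

**Proof.** We realize $E$ as $c_0(I)$, where $I:=\{0,1,2,\dots\}\times\{1,2,\dots\}$. Let $\epsilon_0:=1$, and $\epsilon_i:=-1$ for $i\ge1$. Define $A\colon\ell_1(I)\to c_0(I)$ by

$$(Ap)_{i,j}:=\epsilon_i\Big(p_{i,j}+2\textstyle\sum_{n>j}p_{i,n}\Big).$$

If $Ap=0$ then $p_{i,j}+p_{i,j+1}=0$ for all $(i,j)$, and so $p=0$. Thus $A$ is injective.

Let $X:=\{(Ap,p)\colon p\in\ell_1(I)\}$, and define a linear surjection $\Sigma\colon X\to\ell_1$ by $\Sigma(Ap,p):=\big(\sum_jp_{i,j}\big)_{i\ge0}$. For $\xi\in\ell_2$, let $\Lambda(\xi):=\xi_0^2-\sum_{i\ge1}\xi_i^2$. Expanding the square of each row sum gives

$$q(w)=\Lambda(\Sigma w)\quad\text{for all }w\in X.$$

Let $V:=\ker\Sigma$. We claim that

$$\lfloor b,\cdot\rfloor=0\text{ on }V\quad\Longleftrightarrow\quad b\in X.\tag{19.1}$$

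The implication $\Leftarrow$ follows by polarization. Conversely, if $b=(x,p)$ annihilates $V$ then so does $(x-Ap,0)$. Hence $x-Ap$ is constant on each row and, being in $c_0(I)$, is zero.

Define $\omega\colon\mathbb R\to\ell_2$ by

$$\omega(t)_0:=t,\qquad\omega(t)_1:=\max\{-1,\min\{t,1\}\},\qquad\omega(t)_i:=\Big(i^{-1}-\tfrac12i^{-3/4}\big(|t|-1\big)^+\Big)^+\quad(i\ge2).$$

Since $\sum_{i\ge2}i^{-3/2}\le2$, the map $t\mapsto(\omega(t)_i)_{i\ge1}$ is nonexpansive on each of the three intervals determined by $\pm1$, and hence on $\mathbb R$. Thus $\Lambda\big(\omega(t)-\omega(t')\big)\ge0$ for all $t,t'$. Also, $\omega(t)\in\ell_1$ exactly when $|t|>1$. Let

$$M:=\{w\in X\colon\ \Sigma w=\omega(t)\text{ for some }t\text{ with }|t|>1\}.$$

Then $M$ is monotone, and $M+V=M$.

Suppose that $w\in X$ is monotonically related to $M$, and put $\xi:=\Sigma w$. Then $\Lambda(\xi-\omega(t))\ge0$ for $|t|>1$ and, by continuity, for $|t|=1$. Since $t\mapsto\Lambda(\xi-\omega(t))$ is affine on $[-1,1]$, the inequality holds for all $t$. Taking $t=\xi_0$ gives $\xi=\omega(\xi_0)$. Since $\xi\in\ell_1$, we have $|\xi_0|>1$, and so $w\in M$.

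Now let $K$ be a nonempty compact convex set of the form $C\times\{y^*\}$ or $\{y\}\times D$, with $K\cap M=\emptyset$. Since $A$ is single–valued and injective, $K\cap X$ contains at most one point. By the previous paragraph, we can choose $m\in M$ such that $q(m-k)<0$ for all $k\in K\cap X$. For $v\in V$ and $k\in K$,

$$q(m+v-k)=q(m-k)-\lfloor v,k\rfloor.$$

This is affine in $v$, and is affine and $\mathcal T$–continuous in $k\in K$. From the minimax theorem and (19.1),

$$\inf_{v\in V}\max_{k\in K}q(m+v-k)=\sup_{k\in K\cap X}q(m-k)<0,$$

where $\sup\emptyset=-\infty$. So $M$ passes $K$, and we have proved that $M$ is strongly maximal.

Finally, choose $a\in X$ with $\Sigma a=(0,1,0,0,\dots)$. Then $q(a)=-1$, and so $\{a,-a\}$ and $[-a,a]$ are test sets by Theorem 11. Both are disjoint from $M$, since the first coordinate of $\Sigma$ vanishes on them. However, if $m\in M$ and $\Sigma m=\omega(t)$ then

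$$q\big(m-(\operatorname{sgn}t)a\big)=t^2-\textstyle\sum_{i\ge2}\omega(t)_i^2\ge1-\sum_{i\ge2}i^{-2}>0.$$

So $M$ passes neither set. $\square$

**Remark 20.** Theorem 9(b) remains true for any *convex* maximally monotone set $M$, which extends the strong maximality result of [1]. Indeed, $q+\mathbb I_M$ is then convex by (1.1), and Theorem 3 and Lemma 8(a) give

$$\inf\nolimits_MG=\inf\nolimits_B(q+\mathbb I_M+\phi)=-\min\nolimits_{c\in W}\big[\psi_M(c)+g(c)\big].$$

This is negative when $M\cap K=\emptyset$. By Theorem 11, the graph of the tail operator on $\ell_1$ therefore passes every compact test set. It is not strongly representable, since it violates Theorem 9(a) for some singleton $K$; see [14, Example 2.3]. Thus the property of passing all compact test sets is strictly weaker than strong representability and, by Theorem 19, strictly stronger than strong maximality.

## References

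[1] H. H. Bauschke and S. Simons, *Stronger maximal monotonicity properties of linear operators*, Bull. Austral. Math. Soc. **60** (1999), 163–174.

[2] H. H. Bauschke and X. Wang, *The kernel average for two convex functions and its application to the extension and representation of monotone operators*, Trans. Amer. Math. Soc. **361** (2009), 5947–5965.

[3] Y. Benyamini and J. Lindenstrauss, *Geometric nonlinear functional analysis, Vol. 1*, (2000), Amer. Math. Soc.

[4] R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906.

[5] R. Deville, G. Godefroy and V. Zizler, *Smoothness and renormings in Banach spaces*, (1993), Longman.

[6] S. Fitzpatrick, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ. **20** (1988), 59–65.

[7] M. Marques Alves and B. F. Svaiter, *Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non–reflexive Banach spaces*, J. Convex Anal. **15** (2008), 693–706.

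[8] J.-E. Martínez-Legaz and B. F. Svaiter, *Monotone operators representable by l.s.c. convex functions*, Set–Valued Anal. **13** (2005), 21–46.

[9] R. T. Rockafellar, *Extension of Fenchel's duality theorem for convex functions*, Duke Math. J. **33** (1966), 81–89.

[10] ——, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc. **149** (1970), 75–88.

[11] S. Simons, *Subtangents with controlled slope*, Nonlinear Anal. **22** (1994), 1373–1389.

[12] ——, *From Hahn–Banach to monotonicity*, Lecture Notes in Mathematics **1693**, second edition, (2008), Springer–Verlag.

[13] ——, *Quadrivariate versions of the Attouch–Brezis theorem and strong representability*, arXiv:0809.0325.

[14] ——, *Quasidense monotone multifunctions*, arXiv:1612.02500.

[15] M. D. Voisei and C. Zălinescu, *Strongly–representable monotone operators*, J. Convex Anal. **16** (2009), 1011–1033.

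[16] W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487.
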